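# Adaptive truncation in sublinear time: the computational cost of sparse additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much computation is needed to fit a sparse additive model to a given accuracy. With $n$ observations, $p$ covariates and $s$ active components of smoothness $m\ge 1/2$, let $K=n^{1/(2m+1)}$. The minimax rate can be attained in time $ns+np/K^{1/2}$, and no algorithm is faster. Most of the design matrix therefore need never be read, a saving that has no counterpart in sparse linear regression. On a smaller budget, the estimation error is governed by the nonparametric testing rate. An algorithm that attains the minimax rate in one pass, with time $T$ and memory $B$, must also have $TB\gtrsim np^2$, and we find the joint trade-off among risk, sample size, time and memory. The upper bounds come from one estimator, which allows dependent covariates and selects a separate truncation level for each component without knowing its smoothness. The lower bounds use no complexity-theoretic assumption.

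## 1 Introduction and motivation

Consider estimating an additive function from independent, identically distributed pairs $(x_i,y_i)\in[0,1]^p\times\mathbb R$ $(i=1,\ldots,n)$, where

$$y_i=f^0(x_i)+\varepsilon_i,\qquad f^0(x)=c^0+\sum_{j=1}^pf_j(x_j),\qquad f_j=\sum_{k\ge1}\beta^0_{jk}\psi_k .$$

A projection estimator keeps the first $K_j$ terms of $f_j$. With ideally chosen truncation levels, its risk is of order

$$\min_{K_1,\ldots,K_p\ge0}\ \sum_{j=1}^p\Big\{\sum_{k>K_j}(\beta^0_{jk})^2+\frac{K_j}{n}\Big\}.\tag{1}$$

The number of candidates in (1) is exponential in $p$. Haris, Shojaie & Simon (2016) asked for a substitute for this search that is adaptive, parsimonious and scalable, and proposed a convex hierarchical penalty. One sweep of their algorithm costs $O(np\tilde K)$, where $\tilde K$ is a preliminary truncation level. They conjectured that $\tilde K\asymp n^{1/(2m+1)}$ suffices, and took the $O(np)$ cost of the lasso as their benchmark. Their rates are those of the least smooth component.

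This leaves open how much computation the problem itself requires. One might expect the answer to be $np$, the cost of reading the design matrix. It is polynomially smaller. Write $L=\log(np)$, and let $\approx$, $\lesssim$ and $\gtrsim$ hide constants and powers of $L$. For $s$ active components of smoothness $m$, we show that the smallest worst-case risk attainable in time $T\ge ns$ is

$$\approx\ \min\Big[1,\ s\Big\{n^{-2m/(2m+1)}+(T/p)^{-4m/(4m+1)}\Big\}\Big].\tag{2}$$

The second term is the rate for testing whether one component vanishes, from $T/p$ observations. With $K=n^{1/(2m+1)}$, the statistical rate $sK/n$ is thus reached precisely when

$$T\gtrsim ns+np/K^{1/2}.\tag{3}$$

If the observations arrive in a stream and only $B$ bits can be kept, two further conditions are necessary, and together with (3) they are sufficient:

$$B\gtrsim p+sK,\qquad TB\gtrsim np^2 .\tag{4}$$

For example, take $p=n$ and a fixed number of Lipschitz components. A sweep at the conjectured truncation level costs $n^{7/3}$ and reading the data costs $n^2$, while the optimal time is $n^{11/6}$. A one-pass algorithm running that fast needs $n^{7/6}$ bits, whereas $n$ bits suffice in time $n^2$.

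These statements follow from a version of (1) in which $K_j/n$ is replaced by a price that depends on the budget, and from a proof that this price cannot be lowered.

## 2 Methodology

### 2.1 Motivation for testing before fitting

A block of $d$ coefficients is worth fitting only if its squared norm exceeds about $d/n$. Fitting it takes all $n$ rows of the data. Its squared norm, when small, can be estimated from $\nu$ rows with error about $d^{1/2}/\nu$, so $n/d^{1/2}$ rows decide whether to fit it. Short blocks may be missed when few rows are used, but missing them costs little.

Such a test needs $d$ counters. Hashing the block into $b<d$ counters increases the error to $d/(\nu b^{1/2})$, and this sets the rate of exchange between time and memory. Marginal tests can mislead when the covariates are dependent, so we apply the tests to a gradient step and iterate.

### 2.2 The univariate statistic

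Fix a power of two $N$, and let $\psi_0=1,\psi_1,\ldots$ be the multiwavelets of Alpert (1993). They form an orthonormal basis of $L_2[0,1]$ whose first $N2^i$ members span the piecewise polynomials of degree less than $N$ on $2^i$ equal intervals. For a constant $A=A(N)$,

$$\|\psi_k\|_\infty\le Ak^{1/2},\qquad \|\psi_k\|_{L_1}\le Ak^{-1/2}\qquad(k\ge1).$$

At any point, at most $N$ of the functions with $2^l\le k<2^{l+1}$ are nonzero.

The block $G=(j,l)$ consists of these $d_G=2^l$ functions of $x_j$, collected in a vector $\psi_G(x)$. The algorithm examines only blocks with $d_G\le n$. Given a current coefficient vector $\beta$, two rows $(x,y)$ and $(x',y')$ have residuals $r=y-\sum_{j,k}\beta_{jk}\psi_k(x_j)$ and $r'$. Put

$$z_G=\beta_G+\kappa^{-1}(r-r')\psi_G(x),\qquad u_G=E(z_G\mid\beta),$$

where $\kappa\ge2$ is the constant in Conditions 1 and 2 below. Then $u$ is a population gradient step from $\beta$, and differencing removes the intercept.

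Let $\Gamma$ be a $b\times d_G$ count sketch (Charikar et al., 2004). Each column has one nonzero entry, equal to $\pm1$. The positions are uniform and pairwise independent. The signs are uniform, four-wise independent and independent of the positions. Let $\bar z_G$ and $\bar z_G'$ be averages of $z_G$ over two disjoint sets of $\nu$ pairs of rows. We estimate $\|u_G\|_2^2$ by $U_G$, the median of $O(L)$ independent copies of

$$\langle\Gamma\bar z_G,\Gamma\bar z'_G\rangle.\tag{5}$$

### 2.3 The additive proposal

The user supplies budgets $T$ and $B$. Let $\Lambda_0$ be a sufficiently large constant times a sufficiently large fixed power of $L$. Put $\Lambda=\Lambda_0^6$ and $(n_0,T_0,B_0)=(n,T,B)/\Lambda_0$. We assume $n\ge8$, $T\ge\Lambda n$ and $B\ge\Lambda$. Set

$$\nu=\lfloor\min(n_0,\ T_0/p,\ n_0B_0/p)\rfloor,\qquad q=\lceil p\nu/n_0\rceil .$$

If $\nu=0$ we return the mean response. Otherwise the covariates are examined in groups of $q$, and $b$ is the least power of two with $b\ge2^{12}B_0/q$. Define

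$$\lambda(d)=\frac dn+\Lambda_0^3\Big\{\frac{d^{1/2}}n+\frac{pd^{1/2}}T+\frac{pd}{(nTB)^{1/2}}+\frac{pd}{nB}\Big\},\qquad \omega_G=\frac n{T_0}+\frac{d_G}{B_0}.$$

The weight $\omega_G$ is the share of the budgets used by fitting $G$. Finally, let $\gamma=1/(5\kappa^2)$, $t_*=\lceil\gamma^{-1}\log n\rceil$ and $n_t=\lceil\gamma(1-\gamma)^{t_*-t}n/8\rceil$, and let $C_1=C_1(\kappa,N)$ be sufficiently large.

**Algorithm 1.** Start from $\beta=0$. For $t=1,\ldots,t_*$:

1. Set $\lambda_G=C_1(1-\gamma)^{t-t_*}\lambda(d_G)$, $S=\emptyset$ and $\mu=0$.
2. For each group of covariates in turn, compute $U_G$ for all its blocks from fresh rows. Add $G$ to $S$ if $U_G>\max(\lambda_G,\mu\omega_G)$. After each addition, while $\sum_{G\in S}\omega_G>1$, remove the block with the smallest ratio $U_G/\omega_G$ and set $\mu$ to that ratio.
3. For $G\in S$, replace $\beta_G$ by the average of $z_G$ over $n_t$ fresh pairs of rows. Set the other blocks to zero.
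4. Clip each $\beta_{jk}$ to $[-Ak^{-1/2},Ak^{-1/2}]$, then project $\beta$ onto the Euclidean unit ball.

Estimate the intercept by the mean residual over $\lfloor n/4\rfloor$ fresh rows, and return the resulting function $\hat f$.

The selected truncation level $\hat K_j$ is the largest $k$ with $\beta_{jk}\ne0$, or zero if there is none. Neither sparsity nor smoothness is an input.

### 2.4 Relationship to existing methods

Ravikumar et al. (2009) use a common truncation level for all components. Minimax rates for sparse additive models were obtained by Raskutti et al. (2012) and Tan & Zhang (2019), among others. The multi-resolution group lasso of Yao & Zhang (2020) adapts to unknown smoothness, also through dyadic blocks, and is the closest statistical result. All these methods read the whole design matrix. So do the one-pass estimators of Zhang & Simon (2022) and Chen & Klusowski (2024). Agarwal et al. (2011) give oracle inequalities in which a computing budget is divided among given fitting procedures.

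That testing is easier than estimation is classical (Ingster & Suslina, 2003), and testing rates govern variable selection in additive models (Butucea & Stepanova, 2015). Our statistic uses the norm sketches of Alon et al. (1999) and Charikar et al. (2004). Hashing has also been used to test distributions with little memory (Diakonikolas et al., 2019; Canonne & Yang, 2024). The outer loop is a form of iterative hard thresholding (Blumensath & Davies, 2009).

Charging for each entry read is the limited-attribute model, studied for linear regression by Cesa-Bianchi et al. (2011) and Murata & Suzuki (2018). Our term in $nB/p$ is the additive analogue of memory bounds of Steinhardt & Duchi (2015) and Dagan & Shamir (2018). The lower bounds borrow two ideas. Dividing information among coordinates and cutting the stream into batches follow Braverman et al. (2016) and Dagan & Shamir (2018). Bounding the evidence for a signal by what has been learned about its signs follows Diakonikolas et al. (2019) and Acharya et al. (2022).

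To our knowledge, the budgeted form of (1), the time complexity in (2) and (3), and the product trade-off in (4) are new.

## 3 Computational considerations

An algorithm has *time* $T$ if it performs at most $T$ operations on every input. Reading a data entry, and arithmetic on numbers of $O(L)$ bits, each count as one operation. The algorithm may be randomized and may choose adaptively which entries to read.

It is a *one-pass* algorithm with *memory* $B$ if it visits the rows in order, carries at most $B$ bits from one row to the next, and computes its output from the final state. Within a row it reads whichever entries it wishes.

Our lower bounds hold in a more generous model. Only reads of covariate entries count towards $T$, while responses, arithmetic and a read-only random string are free.

**Lemma 1.** *Algorithm 1 can be implemented in one pass over the $n$ rows with time $T$ and memory $B$.*

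All proofs are in the appendices.

## 4 Theoretical results

### 4.1 Summary of theoretical contributions

Theorem 1 is an oracle inequality under a computational budget, with a bound on the size of the fitted model. Theorem 2 shows that each budget term in it is unavoidable. Theorem 3 combines them into minimax rates.

Let $Q$ be the law of $x$, and $\|\cdot\|_Q$ the norm of $L_2(Q)$.

**Condition 1.** The marginal densities of $Q$ are at most $\kappa$. For every $h(x)=\sum_jh_j(x_j)$ with bounded $h_j=\sum_{k\ge1}v_{jk}\psi_k$,

$$\kappa^{-1}\|v\|_2^2\le\operatorname{var}(h)\le\kappa\|v\|_2^2,\qquad \|h-Eh\|_{L_4(Q)}\le\kappa\big(\|v\|_2+\max_j\|h_j\|_\infty\big).$$

**Condition 2.** We have $E(\varepsilon\mid x)=0$, $E(\varepsilon^4)\le\kappa^4$, $|E(y)|\le1$, $\|\beta^0\|_2\le1$ and $\max_j\|f_j\|_\infty\le1$.

Expanding the fourth moment shows that Condition 1 holds with $\kappa=2$ for the uniform design. It therefore holds for joint densities bounded above and below.

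It also holds for Gaussian copulas whose correlation matrix has eigenvalues in a fixed interval $[e_0,e_1]\subset(0,\infty)$. The variance bounds follow from a Hermite expansion, since entrywise powers of that matrix have eigenvalues in the same interval. The fourth-moment bound follows by applying $E\prod_jF_j(x_j)\le\prod_j\|F_j\|_{L_{e_1}}$ (Chen et al., 2015) to exponentials of the centred components.

Condition 1 concerns the population only, but unlike a compatibility condition it is not restricted to a cone. Condition 2 bounds the total signal.

### 4.2 An oracle inequality under a budget

Define $\operatorname{pen}(0)=0$ and, for $K\ge1$,

$$\operatorname{pen}(K)=\frac Kn+\Lambda\Big\{\frac1n+\frac{pK^{1/2}}T+\frac{pK}{(nTB)^{1/2}}+\frac{pK}{nB}\Big\}.\tag{6}$$

Call $(K_1,\ldots,K_p)$ *affordable* if $\Lambda n\,\#\{j:K_j>0\}\le T$ and $\Lambda\sum_jK_j\le B$. Up to the factor $\Lambda$, this means that one could read the columns of that model and store its coefficients.

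**Theorem 1.** *Assume Conditions 1 and 2, and let*

$$R=\frac1n+\min_{\text{affordable}}\ \sum_{j=1}^p\Big\{\sum_{k>K_j}(\beta^0_{jk})^2+\operatorname{pen}(K_j)\Big\}.$$

*For a constant $C=C(\kappa,N)$, Algorithm 1 satisfies*

$$E\|\hat f-f^0\|_Q^2\le CR,\qquad E\sum_{j=1}^p\hat K_j\le CnR .$$

For $T=\Lambda np$ and $B=\Lambda(n+p)$, this is (1) up to a constant, with an added $\Lambda/n$ for each component kept. The next corollary shows that less time suffices.

**Corollary 1.** *Assume Conditions 1 and 2. Suppose that $f_j=0$ outside a set $\mathcal S$ of size $s$, and that $\sum_{k>K}(\beta^0_{jk})^2\le MK^{-2m_j}$ for $j\in\mathcal S$ and all $K\ge1$, with arbitrary $m_j>0$. Let $\bar K=s^{-1}\sum_{j\in\mathcal S}\lceil n^{1/(2m_j+1)}\rceil$. If*

$$T\ge\Lambda(ns+np/\bar K^{1/2}),\qquad B\ge\Lambda(p+s\bar K),\qquad TB\ge\Lambda^2np^2,$$

*then, for $C=C(\kappa,N,M)$,*

$$E\|\hat f-f^0\|_Q^2\le C\sum_{j\in\mathcal S}n^{-2m_j/(2m_j+1)}+\frac{Cs\Lambda}n,\qquad E\sum_j\hat K_j\le Cs(\bar K+\Lambda).$$

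When $\bar K\ge\Lambda$, there is no logarithmic loss in either bound. Each component contributes the rate of its own smoothness, and the fitted model has the order of size of the ideal one.

### 4.3 Lower bounds

Let $\phi$ vanish outside $[0,1]$ and satisfy $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. For $\theta\in\{-1,1\}^K$ put

$$f_\theta(x)=a\sum_{k=1}^K\theta_k\phi(Kx-k+1).$$

Let $\mathcal F(s,K,a)$ be the set of sums of $s$ such functions of distinct covariates.

**Theorem 2.** *Let the design be uniform, the noise standard Gaussian, and $p\ge100s$. There is an absolute constant $c>0$ with the following properties.*

(a) *Let $P(K)=\max\{K/n,\ sK/T,\ pK^{1/2}/T\}$. If*

$$a^2\le cL^{-3}\min\{1/K,\ P(K)\},\tag{7}$$

*then every algorithm with time $T$ satisfies*

$$\max_{f^0\in\mathcal F(s,K,a)}E\|\hat f-f^0\|_Q^2\ge sa^2\|\phi\|_{L_2}^2/10 .$$

(b) *For one-pass algorithms with memory $B$, the same holds with $pK/(nTB)^{1/2}$ and $pK/(nB)$ included in the maximum defining $P(K)$. If $B\le sK/8$, it holds with $P(K)=\infty$.*

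Taking $K=1$ and $\phi(x)=2x-1$ shows that sparse linear regression has risk $\gtrsim\min(1,sp/T)$. Its statistical rate therefore requires $T\gtrsim np$, so the saving in (3) is specific to nonparametric models.

### 4.4 Minimax rates under a budget

Let $\mathcal P(s,m)$ be the set of distributions satisfying Conditions 1 and 2 with at most $s$ nonzero components, each in the unit Hölder ball of order $m\le N$. Let $\mathcal R(T)$ be the minimax risk over $\mathcal P(s,m)$ among algorithms with time $T$. Let $\mathcal R(T,B)$ be the same quantity for one-pass algorithms with time $T$ and memory $B$. Put

$$\rho(T)=\max\Big\{\min(n,T/s)^{-2m/(2m+1)},\ (T/p)^{-4m/(4m+1)}\Big\},$$

$$\rho(T,B)=\max\Big[\rho(T),\ \Big\{\frac{(nTB)^{1/2}}p\Big\}^{-2m/(2m+1)},\ \Big(\frac{nB}p\Big)^{-2m/(2m+1)},\ \Big(\frac Bs\Big)^{-2m}\Big].$$

**Theorem 3.** *Let $m\ge1/2$ and $p\ge100s$. Then*

$$\mathcal R(T)\approx\min\{1,s\rho(T)\}\quad(T\ge1),\qquad\mathcal R(T,B)\approx\min\{1,s\rho(T,B)\}\quad(T\ge ns,\ B\ge1).$$

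*The same holds if the Hölder ball is replaced by the hierarchical class of Haris et al. (2016), defined by $\sum_k\{k^m-(k-1)^m\}\|\beta^0_{j,k:\infty}\|_2\le1$.*

When $sK/n$ is polynomially small and $\log p=n^{o(1)}$, comparing each term with $K/n$ gives (3) and (4). We have not optimized the powers of $L$, so the bounds do not match when $p$ is exponential in a power of $n$. The memory bounds concern a single pass, while the time bound holds for any order of access.

## A Proofs for Sections 3 and 4.2

In this appendix constants depend only on $\kappa$ and $N$, and $\|\cdot\|=\|\cdot\|_2$. Replacing $T$ by $\min(T,\Lambda np)$ and $B$ by $\min(B,\Lambda^2np^2)$ changes $R$ by at most a constant factor. We make this replacement, so that the budgets are polynomial in $np$.

If $\nu=0$, then $\operatorname{pen}(1)\ge1$ and $R\ge1/n+\|\beta^0\|^2$, so the mean response satisfies Theorem 1. Assume from now on that $\nu\ge1$, which forces $n\ge\Lambda_0$.

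### A.1 Proof of Lemma 1

*Rows.* There are at most $2n_0/\nu$ groups. Each uses $O(L\nu)$ rows in each of $O(L)$ stages, so step 2 uses $O(L^2n_0)\le n/4$ rows. Step 3 uses $2\sum_tn_t\le n/4+2t_*\le n/2$ rows, which leaves enough for the intercept.

*Time.* The cap on the weights gives $|S|\le T_0/n$ and $\sum_{G\in S}d_G\le\min(T_0,B_0)$. A residual needs $O(1+T_0/n)$ table look-ups, and $z_G-\beta_G$ has at most $N$ nonzero entries. Hence the residuals, the products $\Gamma\beta_G$, and steps 3 and 4 cost $O(T_0)$ times a fixed power of $L$.

Store the sketches as sparse search trees and $S$ as a heap. The rest of step 2 then consists of $O(p\nu L^3)=O(T_0L^3)$ updates, each of polylogarithmic cost.

*Memory.* Each $\Gamma$ is described by $O(L)$ bits. Since $q\le2B_0$ and $qb=O(B_0)$, the sketches and statistics of one group, the heap and the coefficients occupy $O(B_0L^2)$ numbers. A suitable $\Lambda_0$ now gives both budgets.

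*Precision.* Clip the responses at a large fixed power of $np$. By the fourth-moment bound, this changes them with probability at most $(np)^{-5}$, and by at most $(np)^{-5}$ in mean square. All quantities are then polynomially bounded. Given the stored $\beta$, numbers of $O(L)$ bits yield each $U_G$ and each average to within $(np)^{-5}$. Rounding coefficients towards zero preserves the constraints of step 4. These errors are absorbed by $\lambda(d)\ge1/n$ and by the last term of (A3), so we ignore them below. ∎

### A.2 Accuracy of the search

**Lemma A1.** *At any stage, conditionally on the current $\beta$, with probability at least $1-(np)^{-3}$ every examined block satisfies*

$$\big|U_G-\|u_G\|^2\big|\le\tfrac14\|u_G\|^2+C\lambda(d_G).$$

*Moreover, $\Sigma=\operatorname{cov}(z_G\mid\beta)$ has trace at most $Cd_G$.*

*Proof.* Step 4 ensures that $\|\beta-\beta^0\|\le2$ and that each fitted component is bounded by $CL$. By Conditions 1 and 2, $w=(r-r')^2$ satisfies $E(w)\le C$ and $E(w^2)\le CL^4$.

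Write $d=d_G$. Since $\|\psi_G\|^2\le Cd$ and $\Sigma\preceq E(w\psi_G\psi_G^\top)$, the trace bound follows. Let a tilde denote an independent copy. Using $2w\tilde w\le w^2+\tilde w^2$ and the bound on the marginal density,

$$\|\Sigma\|_F^2\le E\big(w\tilde w\langle\psi_G,\tilde\psi_G\rangle^2\big)\le E\big(w^2\langle\psi_G,\tilde\psi_G\rangle^2\big)\le\kappa E\big(w^2\|\psi_G\|^2\big)\le CL^4d .$$

For fixed vectors $v$ and $v'$, the variable $\langle\Gamma v,\Gamma v'\rangle$ has mean $\langle v,v'\rangle$ and variance

$$b^{-1}\sum_{k\ne l}\{v_k^2(v'_l)^2+v_kv_k'v_lv_l'\}\le2\|v\|^2\|v'\|^2/b.$$

So (5) is unbiased for $\|u_G\|^2$, with variance at most

$$\frac{2\|\Sigma\|_F\|u_G\|^2}\nu+\frac{\|\Sigma\|_F^2}{\nu^2}+\frac2b\Big(\|u_G\|^2+\frac{\operatorname{tr}\Sigma}\nu\Big)^2 .$$

As $b\ge2^{11}$, its standard deviation is at most $\|u_G\|^2/8+C\{L^2d^{1/2}/\nu+d/(\nu b^{1/2})\}$.

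Since $p\nu/n_0\ge1/2$, we have $q\le3p\nu/n_0$. Therefore

$$\frac1\nu\le2\Big(\frac1{n_0}+\frac p{T_0}+\frac p{n_0B_0}\Big),\qquad\frac1{\nu b^{1/2}}\le\Big(\frac{3p}{\nu n_0B_0}\Big)^{1/2}\le C\Big\{\frac1n+\frac{\Lambda_0^3p}{(nTB)^{1/2}}+\frac{\Lambda_0^3p}{nB}\Big\},$$

where we used $\{\Lambda_0^3p/(n^2B)\}^{1/2}\le1/n+\Lambda_0^3p/(nB)$. With $L^2\le\Lambda_0$, the standard deviation is at most $\|u_G\|^2/8+C\lambda(d)$.

By Chebyshev's inequality, each copy of (5) has the claimed accuracy with probability at least $3/4$. Hoeffding's inequality for the median and a union bound over the blocks complete the proof. ∎

### A.3 Proof of Theorem 1

Fix a stage $t$, and let $\beta$ be its starting value. Let $H$ be the covariance operator of the functions $\psi_k(x_j)$. Then $u=\beta+H(\beta^0-\beta)/\kappa$, and the spectrum of $H$ lies in $[\kappa^{-1},\kappa]$. So $e=u-\beta^0$ satisfies

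$$\|e\|^2\le(1-5\gamma)\|\beta-\beta^0\|^2.\tag{A1}$$

*The selected set.* Work on the event of Lemma A1, with $C_1$ so large that its error term is at most $\lambda_G/4$. Let $\mu$ be the final level in step 2, and put $\lambda'_G=\max(\lambda_G,\mu\omega_G)$. Let $S^+$ be the set of examined blocks with $U_G\ge\lambda'_G$.

The level $\mu$ never decreases during step 2. Hence $S\subseteq S^+$, and examined blocks outside $S$ have $U_G\le\lambda_G'$. If $\mu>0$, then $S^+$ has total weight greater than one, because it contains the heap as it was just before the last removal. Lemma A1 gives

$$\|u_G\|^2\ge\lambda'_G/2\quad(G\in S^+),\qquad\|u_G\|^2\le2\lambda_G'\quad(G\notin S,\ d_G\le n).$$

*Comparison with the oracle.* For every block put $m_G=\min(\|\beta^0_G\|^2,\lambda'_G)$. Blocks with $d_G>n$ have $m_G=\|\beta_G^0\|^2\le1\le\lambda_G$.

Let $(K_j)$ attain the minimum in $R$. The examined blocks $(j,l)$ with $2^l\le K_j$ have total weight at most $4L\Lambda_0/\Lambda\le\eta$, where $\eta=\gamma^2/32$. Also, $\sum_{2^l\le K}\lambda(2^l)\le C\lambda(K)\le C\operatorname{pen}(K)$. Therefore

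$$\sum_Gm_G\le R_t+\eta\mu,\qquad R_t=C(1-\gamma)^{t-t_*}R .$$

For $G\in S^+$ we have $\lambda'_G\le4\|e_G\|^2+4\|\beta^0_G\|^2$, and hence $\lambda'_G\le4\|e_G\|^2+4m_G$. Summing,

$$\mu\le\sum_{G\in S^+}\lambda'_G\le4\|e\|^2+4R_t+4\eta\mu .$$

As $\eta\le1/8$, this gives $\mu\le8(\|e\|^2+R_t)$ and

$$\sum_{G\in S}\lambda_G\le8(\|e\|^2+R_t),\qquad\sum_Gm_G\le2R_t+8\eta\|e\|^2.\tag{A2}$$

*Contraction.* For $G\notin S$,

$$\|\beta^0_G\|^2\le(1+\gamma)\|e_G\|^2+4m_G/\gamma.$$

This is trivial if $m_G=\|\beta^0_G\|^2$. Otherwise it follows from $\|\beta_G^0\|\le\|e_G\|+(2\lambda'_G)^{1/2}$.

For $G\in S$, the average in step 3 uses fresh rows. Its conditional mean squared error is at most $\|e_G\|^2+Cd_G/n_t\le\|e_G\|^2+\gamma\lambda_G/8$, if $C_1$ is large enough. By (A2), the total conditional mean squared error after step 3 is at most $(1+3\gamma)\|e\|^2+CR_t$.

Step 4 consists of two projections onto convex sets that contain $\beta^0$, so it does not increase the error. Off the event of Lemma A1, the squared error is at most 4. Let $\Delta_t$ be the expected squared coefficient error after stage $t$. By (A1),

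$$\Delta_t\le(1-2\gamma)\Delta_{t-1}+C(1-\gamma)^{t-t_*}R+C/n.\tag{A3}$$

Since $\Delta_0\le1\le(1-\gamma)^{-t_*}R$, induction gives $\Delta_t\le C(1-\gamma)^{t-t_*}R$. The intercept adds variance $O(1/n)$, so $E\|\hat f-f^0\|_Q^2\le\kappa\Delta_{t_*}+C/n\le CR$.

*Parsimony.* At the last stage, $\sum_j\hat K_j\le2\sum_{G\in S}d_G\le2n\sum_{G\in S}\lambda_G$. Apply (A1) and (A2) on the event of Lemma A1, and $\sum_j\hat K_j\le2np$ off it. This gives the second claim. ∎

For Corollary 1, take $K_j=\lceil n^{1/(2m_j+1)}\rceil$ on $\mathcal S$ and zero elsewhere. This choice is affordable. Since $\sum_jK_j^{1/2}\le s\bar K^{1/2}$, each of the three budget terms of (6) sums to at most $s\bar K/n$. ∎

## B Proof of Theorem 2

The notation here is independent of Appendix A, and constants are absolute. Let $J=C_0L$ with $C_0$ large. We bound Bayes risks, so we may fix the random string and take the algorithm to be deterministic. Repeated reads of an entry are counted once.

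Write $D$ for Kullback–Leibler divergence, $I$ for mutual information and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $H^2\le D\le\chi^2$. Let $\pi$ be uniform on $\{-1,1\}^K$, and let $\theta^k$ be $\theta$ with its $k$th sign reversed.

Superadditivity of $D$ and Pinsker's inequality give, for any law $w$ of $\theta$,

$$\|E_w\theta\|_2^2\le2D(w\|\pi).\tag{B1}$$

If $\theta\sim\pi$ and $Y\sim P_\theta$, independence of the signs gives

$$I(\theta;Y)\le\sum_kI(\theta_k;Y\mid\theta_{-k})\le\sum_kE_\pi D(P_\theta\|P_{\theta^k}).\tag{B2}$$

### B.1 Reduction to a planted column

Divide $[0,1]$ into equal intervals $I_1,\ldots,I_K$. Let $\delta>0$ satisfy $K\delta^2\le J^{-2}$, and put $\tau=\delta^2/K$, so that $\delta^4\le\tau$.

For each row $i$, let $g_i$ be a density with $|g_i-1|\le\delta^2$, and $\zeta_i$ a function with $|\zeta_i|\le\delta$. On each $I_k$, suppose that $g_i$ is even and $\zeta_i$ is odd about the midpoint. For $\theta\in[-1,1]^K$ define the density

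$$q_{i\theta}(x)=g_i(x)\{1+\theta_k\zeta_i(x)\}\qquad(x\in I_k).$$

Then $|q_{i\theta}-1|\le2\delta$ and $\int(q_{i\theta}-1)^2\le\tau(1+2\|\theta\|_2^2)$. As $q_{i\theta}$ is affine in $\theta$, (B1) gives

$$D(q_{i\theta}\|1)\le4\delta^2,\qquad D(E_wq_{i\theta}\|1)\le\tau\{1+4D(w\|\pi)\}.\tag{B3}$$

Consider an $n\times p'$ array with independent entries, where $p/2\le p'\le p$. Under $Q_0$ all entries are uniform. Under $Q_{j\theta}$ the entries of column $j$ have densities $q_{i\theta}$ instead. Let $Q_j=E_\pi Q_{j\theta}$, and put

$$u=\tau T/p,\qquad v=J^2\tau nB/p .$$

**Proposition B1.** *Suppose that an algorithm reads at most $T$ entries and outputs a set $\hat S$ of at most $p'/20$ columns. There is a constant $c_1>0$ such that the average of $Q_j(j\in\hat S)$ over $j$ is at most $1/2$ in each of these cases:*

1. *$K^{1/2}u\le c_1$;*
2. *the algorithm makes one pass with memory $B$, and $v\le c_1$;*
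3. *the algorithm makes one pass with memory $B$, and $uv\le c_1^2$.*

*Proof of Theorem 2 from Proposition B1.* Draw distinct active covariates $j_1,\ldots,j_s$ uniformly, with independent sign vectors from $\pi$. Let $W$ consist of all responses, together with the indices, signs and columns of the first $s-1$ components.

Let $r_i$ be $y_i$ minus these $s-1$ components. The law of $f_\theta(x)$ for uniform $x$ does not depend on $\theta$. Hence, given $W$, the last sign vector $\theta$ has law $\pi$, and $j_s$ is independent of it and uniform on the remaining $p'=p-s+1$ columns.

Given also $(j_s,\theta)$, the remaining entries are independent. They are uniform except in column $j_s$, where the density in row $i$ is proportional to

$$e^{r_if_\theta(x)-f_\theta(x)^2/2}=e^{-h(x)^2/2}\cosh\{r_ih(x)\}\,[1+\theta_k\tanh\{r_ih(x)\}]\qquad(x\in I_k),$$

with $h=f_{(1,\ldots,1)}$. With probability at least $0.99$ we have $\max_ir_i^2\le J$. On this event the density has the form $q_{i\theta}$ with $\delta^2=2Ja^2$. For small $c$, (7) gives

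$$K\delta^2\le J^{-2},\qquad J^2\tau\le\min(c_1,0.01)\,P(K)/K.\tag{B4}$$

*The terms involving $p$.* Let $\xi=a^2\|\phi\|^2_{L_2}$. Projecting onto a ball, we may assume $\|\hat f\|_Q^2\le s\xi$. Let $\hat S$ be the set of $j$ for which $E(\hat f\mid x_j)$ has variance at least $\xi/4$ under $Q$. By orthogonality, $|\hat S|\le4s\le p'/20$, and each active covariate outside $\hat S$ adds at least $\xi/4$ to the loss.

If $P(K)$ equals $pK^{1/2}/T$, $pK/(nB)$ or $pK/(nTB)^{1/2}$, then (B4) puts us in case 1, 2 or 3, respectively. By exchangeability of the components, the Bayes risk is at least $0.99s\xi/8$.

*The other terms.* Now fix the active covariates to be $1,\ldots,s$, with sign vectors $\theta^{(1)},\ldots,\theta^{(s)}$. The $sK$ bumps are orthogonal, each with squared norm $\xi/K$. So the Bayes risk is at least $3s\xi/4$ provided that

$$\sum_{j\le s}E\|E(\theta^{(j)}\mid\hat f)\|_2^2\le sK/4.\tag{B5}$$

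If $\hat f$ is determined by $B\le sK/8$ bits, (B5) follows from (B1) in dimension $sK$.

It remains to treat $P(K)=K/\min(n,T/s)$. Let $n_j$ be the number of entries read in column $j$. Condition on the responses and on all other columns and signs. On an event of probability at least $0.99$, column $j$ again has densities $q_{i\theta}$. By the chain rule and (B3), the entries read then carry information at most $4\delta^2$ times their expected number.

By (B1) and Jensen's inequality, the $j$th term of (B5) is at most $8\delta^2E(n_j)+K/100$. Since $\sum_{j\le s}n_j\le\min(ns,T)$, (B5) follows from (B4). ∎

### B.2 Case 1 of Proposition B1

Let $t=100T/p'$. For each $j$, record the values read by the algorithm, and interrupt the record just before the number of reads in column $j$ would exceed $t$. On any input, at most $p'/100$ of these records are interrupted.

By (B3), the $j$th record carries information at most $4\delta^2t$ about $\theta$ under $Q_j$. So the posterior $w$ just before any given read of column $j$, or at the end of the record if there is no such read, has $ED(w\|\pi)\le4\delta^2t$.

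Reads of other columns have the same conditional law under $Q_j$ and $Q_0$. The chain rule and the second bound of (B3) show that the divergence between the two laws of the record is at most

$$t\tau(1+16\delta^2t)\le C(u+Ku^2).$$

For small $c_1$, their total variation distance is at most $1/4$. The event that the record is interrupted or $j\in\hat S$ is determined by the record. Its $Q_0$-probability, averaged over $j$, is at most $0.06$. This proves case 1.

### B.3 One batch of rows

Let $\ell=\lfloor(\delta J)^{-2}\rfloor\ge K$. If $n<\ell$, then $D(Q_j\|Q_0)\le4n\delta^2\le4/J^2$ and the proposition is immediate. So assume $K\le\ell\le n$, and split the rows into at most $2n/\ell$ consecutive batches of at most $\ell$ rows.

Call a quantity *negligible* if it is at most $Cn^Ce^{-cJ}$, and denote any such quantity by $\epsilon$. Sums of polynomially many negligible terms are negligible. Taking $C_0$ large makes them smaller than any prescribed constant.

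Fix a batch, a starting state and a column. Let $X$ be the entries of that column in the batch, and $M$ the state at the end of the batch. The other columns are uniform and act as independent randomization.

Write $P_0$ for the law under which $X$ is uniform, $P_\theta$ for the law with densities $q_{i\theta}$, and $P_w=E_wP_\theta$. A superscript $M$ denotes the induced law of $M$. Under $P_0$, let $\iota=I(X;M)$, and let $\nu$ be the expected number of entries of $X$ that are read.

Both $\iota$ and $\nu$ are computed with no signal present. This matters because an algorithm may spend its whole budget on a column once it suspects a signal there.

**Lemma B1.** *For every $\theta$ and every law $w$ on $\{-1,1\}^K$,*

$$\sum_kD(P_\theta^M\|P_{\theta^k}^M)\le C\iota/K+\epsilon,\tag{B6}$$

$$E_\pi D(P_0^M\|P_\theta^M)\le C\iota/K+\epsilon,\tag{B7}$$

$$D(P_w^M\|P_0^M)\le C\tau\nu\{1+D(w\|\pi)\}+\epsilon.\tag{B8}$$

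*Proof.* **Likelihood ratios.** Let $Z_\theta=\prod_iq_{i\theta}(X_i)$ and $\bar Z=E_\pi Z_\theta$. Then

$$Z_\theta=\bar Z\prod_k(1+\theta_k\alpha_k),\qquad\alpha_k=\tanh\Big\{\sum_{i:X_i\in I_k}\operatorname{artanh}\zeta_i(X_i)\Big\}.$$

We have $|\log Z_\theta|\le\ell/2$ and $E_0Z_\theta^4\le(1+C\delta^2)^\ell\le C$. By Jensen's inequality, $E_0\bar Z^4\le C$. So an event of negligible $P_0$-probability also has negligible probability under $P_\theta$ and $P_\pi$.

Suppose that $\xi_1,\ldots,\xi_\ell$ are martingale differences bounded by $2\delta b$, where $b\le1$. Azuma's inequality gives $|\sum_i\xi_i|\le b/4$ outside an event of probability $2e^{-J^2/128}$. Also $\sum_i\xi_i^2\le4b^2/J^2$. Hence

$$\Big|\sum_i\log(1+\xi_i)\Big|\le b/2\quad\text{except with negligible probability.}\tag{B9}$$

In particular, $1/2\le Z_\theta\le2$ except with negligible probability.

Let $\alpha^{(i)}$ be $\alpha$ computed from the first $i$ rows. Under $P_0$, the sum defining $\alpha_k^{(i)}$ has independent symmetric terms bounded by $2/(JK^{1/2})$, and variance at most $4/(KJ^2)$. By Bernstein's inequality it exceeds $1/(2K^{1/2})$ in absolute value with probability at most $2e^{-J/8}$.

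Now $\bar Z=\prod_iq_{i,\alpha^{(i-1)}}(X_i)$. As long as $\|\alpha^{(i-1)}\|_\infty\le1/(2K^{1/2})$, the $i$th factor is within $2\delta K^{-1/2}$ of one. Apply (B9) with $b=K^{-1/2}$ to the stopped product. Except with negligible probability,

$$\max_k|\alpha_k|\le1/(2K^{1/2}),\qquad|\bar Z-1|\le K^{-1/2}.\tag{B10}$$

**Proof of (B6).** For $\sigma\in\{-1,1\}^K$ and a sample $U$, let $\sigma U$ be obtained by reflecting all points of $I_k$ about its midpoint whenever $\sigma_k=-1$. This leaves $\bar Z$ unchanged and multiplies $\alpha_k$ by $\sigma_k$.

We may therefore generate $X\sim P_\theta$ as $\sigma U$. Here $U$ has density $\bar Z$, whatever the value of $\theta$. Given $U$, the $\sigma_k$ are independent with means $\theta_k\alpha_k(U)$. By convexity it suffices to bound the divergences conditionally on $U$. Values of $U$ that violate (B10) contribute at most $K\ell$ times their probability, which is negligible.

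Fix any other value of $U$. Let $A_\pm$ be the conditional laws of $M$ given $\sigma_k=\pm1$; they are the same under $\theta$ and $\theta^k$. The two conditional laws of $M$ are mixtures of $A_+$ and $A_-$ with weights at least $1/4$, and they differ by $\pm\alpha_k(A_+-A_-)$. Their $\chi^2$-divergence is thus at most

$$4\alpha_k^2\sum\frac{(A_+-A_-)^2}{A_++A_-}\le8\alpha_k^2H^2(A_+,A_-).$$

The mutual information between $\sigma_k$ and $M$, at this value of $U$, is at least $H^2(A_+,A_-)/8$, by $D\ge H^2$ and the triangle inequality. Since the $\sigma_k$ are conditionally independent, the left side of (B6) is at most $16I_\theta(\sigma;M\mid U)/K+\epsilon$.

To pass from $P_\theta$ to $P_0$, let $F$ be the event $\{Z_\theta(X)\le2\}$. The entropy of its indicator is negligible, and so is $KP_\theta(F^c)$. Write $P^{M\mid X}$ for the conditional law of $M$ given $X$. Mutual information is at most the mean divergence from any fixed law, so

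$$I_\theta(\sigma;M\mid U)\le P_\theta(F)I_\theta(X;M\mid F)+\epsilon\le E_\theta\{1_FD(P^{M\mid X}\|P_0^M)\}+\epsilon\le2\iota+\epsilon .$$

This proves (B6).

**Proof of (B7).** By (B2) and (B6), $E_\pi H^2(P_\theta^M,P_\pi^M)\le I(\theta;M)\le C\iota/K+\epsilon$.

Let $V=(\bar Z-1)1\{|\bar Z-1|\le K^{-1/2}\}$. The remainder $\bar Z-1-V$ has negligible second moment, by (B10) and the fourth-moment bound. Pinsker's inequality, applied to the law of $X$ given $M$, gives $\operatorname{var}_0E_0(V\mid M)\le2\iota/K$. Hence

$$H^2(P_\pi^M,P_0^M)\le\operatorname{var}_0E_0(\bar Z\mid M)\le4\iota/K+\epsilon .$$

It follows that $E_\pi H^2(P_0^M,P_\theta^M)\le C\iota/K+\epsilon$.

Finally, put $Y=E_0(Z_\theta\mid M)$, so that $D(P_0^M\|P_\theta^M)=E_0(Y-1-\log Y)$. For $Y\ge1/4$ the integrand is at most $3(Y^{1/2}-1)^2$. For $Y<1/4$ it is at most $\ell$, and $P_0(Y<1/4)\le2P_0(Z_\theta<1/2)$ is negligible. This proves (B7).

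**Proof of (B8).** Reveal the other columns in the batch, and let $R_i$ indicate that $X_i$ is read. Because rows are visited in order, $R_i$ is determined by the other columns and the entries of $X$ read before row $i$.

Let $Z_{\theta i}$ be the likelihood ratio of those entries, and $Z_{wi}=E_wZ_{\theta i}$. The posterior is $w_i(\theta)=w(\theta)Z_{\theta i}/Z_{wi}$. By data processing, the chain rule and (B3),

$$D(P_w^M\|P_0^M)\le\tau\sum_iE_{P_w}[R_i\{1+4D(w_i\|\pi)\}].$$

By (B9), the event $\{Z_{\theta i}>2\}$ has negligible probability. So $E_{P_w}R_i\le2E_0R_i+\epsilon$. Moreover,

$$E_{P_w}\{R_iD(w_i\|\pi)\}=\sum_\theta w(\theta)E_0\big[R_iZ_{\theta i}\log\{2^Kw(\theta)Z_{\theta i}\}\big]-E_0(R_iZ_{wi}\log Z_{wi}).$$

The last term contributes at most $E_0R_i$, since $-z\log z\le1$. In the first term the logarithm is at most $K+\ell$, so the event $\{Z_{\theta i}>2\}$ contributes a negligible amount. What remains is at most

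$$2E_0R_i\sum_\theta w(\theta)[\log_+\{2^Kw(\theta)\}+1]\le2E_0R_i\{D(w\|\pi)+2\}.$$

Summing over $i$ proves (B8). ∎

### B.4 Cases 2 and 3 of Proposition B1

Let $M_h$ be the state after batch $h$. Let $\iota_{jh}$ and $\nu_{jh}$ be the quantities of Lemma B1 for column $j$, batch $h$ and starting state $M_{h-1}$. They are functions of $M_{h-1}$. The columns are independent under $Q_0$, and $M_h$ has at most $B$ bits. Therefore

$$\sum_j\iota_{jh}\le B\ \text{ for every starting state},\qquad E_{Q_0}\sum_{j,h}\nu_{jh}\le T.\tag{B11}$$

Also $1/(K\ell)\le2J^2\tau$. Under $Q_0$ and under each $Q_{j\theta}$, the sequence $\Pi=(M_1,M_2,\ldots)$ is a Markov chain.

**Case 2.** By convexity, the chain rule, (B7) and (B11),

$$\frac1{p'}\sum_jD(Q_0^\Pi\|Q_j^\Pi)\le\frac1{p'}\sum_jE_\pi D(Q_0^\Pi\|Q_{j\theta}^\Pi)\le\frac{CnB}{\ell Kp}+\epsilon\le Cv+\epsilon .$$

For small $c_1$, the average total variation distance is at most $1/4$. The average of $Q_0(j\in\hat S)$ is at most $1/20$, which proves case 2.

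**Case 3.** By case 2 we may assume $v>c_1$. Then $u<c_1$ and $u(1+v)\le2c_1$.

Put $t=100T/p'$ and $\iota_*=200nB/(\ell p')$. Let $\Pi_j$ be $\Pi$, interrupted just before the first batch $h$ at which

$$\sum_{h'\le h}\nu_{jh'}>t\qquad\text{or}\qquad\sum_{h'\le h}\iota_{jh'}>\iota_*.$$

Whether batch $h$ is included depends only on earlier states. By (B11) and Markov's inequality, the $Q_0$-probability of interruption, averaged over $j$, is at most $0.02$.

Memory limits what is learned about the signs. By (B2), the chain rule and (B6), under $Q_j$,

$$I(\theta;\Pi_j)\le C\iota_*/K+\epsilon\le Cv+\epsilon .$$

That knowledge in turn limits the evidence gained from each read. Let $w_h$ be the posterior of $\theta$ given $\Pi_j$ up to batch $h$, and $w_\infty$ the posterior given all of $\Pi_j$. Set $\nu_{jh}=0$ for batches that are not included.

The sequence $D(w_h\|\pi)$ is a submartingale under $Q_j$, and $\nu_{jh}$ is determined before batch $h$. The chain rule and (B8) give

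$$\begin{aligned}
D(Q_j^{\Pi_j}\|Q_0^{\Pi_j})&\le C\tau E_{Q_j}\sum_h\nu_{jh}\{1+D(w_{h-1}\|\pi)\}+\epsilon\\
&\le C\tau E_{Q_j}\Big[\{1+D(w_\infty\|\pi)\}\sum_h\nu_{jh}\Big]+\epsilon\\
&\le C\tau t\{1+I(\theta;\Pi_j)\}+\epsilon\ \le\ Cu(1+v)+\epsilon .
\end{aligned}$$

For small $c_1$, the total variation distance is at most $1/4$. Apply this to the event that $\Pi_j$ is interrupted or $j\in\hat S$, whose average $Q_0$-probability is at most $0.07$. This proves case 3. ∎

## C Proof of Theorem 3

Write $\rho$ for $\rho(T)$ or $\rho(T,B)$, and take $B=\infty$ in the first case.

*Upper bounds.* Both classes satisfy $\sum_{k>K}(\beta^0_{jk})^2\le CK^{-2m}$. For the Hölder ball this follows from piecewise Taylor approximation. For the hierarchical class it follows because the first $K$ weights sum to $K^m$.

Run Algorithm 1 on the first $n'=\lfloor\min\{n,T/(s\Lambda)\}\rfloor$ rows, and put $K=\lfloor\rho^{-1/(2m)}/\Lambda\rfloor$. If $K=0$ or $n'<8$, then $\rho\gtrsim1$ and the zero estimator suffices.

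Otherwise, giving level $K$ to each active component is affordable. We have $K^{-2m}\lesssim\rho$, and $n'\gtrsim\min(n,T/s)$, which equals $n$ when $T\ge ns$. By the definition of $\rho$, every term of (6) is $\lesssim\rho$. Theorem 1, applied with this choice and with the zero choice, gives risk $\lesssim\min(1,s\rho)$.

*Lower bounds.* Let $\rho_*=\min(\rho,1/s)$, and choose a power of two $K$ with

$$8\rho_*^{-1/(2m)}\le K<16\rho_*^{-1/(2m)}.$$

Put $a^2=c'L^{-3}K^{-2m}$, with $c'$ small. Then $sa^2\le1$, and Conditions 1 and 2 hold on $\mathcal F(s,K,a)$.

For the Hölder ball, take $\phi$ smooth, nonzero and compactly supported in $(0,1)$. The Hölder norm of $f_\theta$ is then at most $CaK^m\le1$. For the hierarchical class, take $\phi(x)=\operatorname{sign}(x-1/2)$ on $[0,1]$. The coefficients of $f_\theta$ vanish from index $2NK$ onwards, so its hierarchical norm is at most $(2NK)^ma\le1$.

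It remains to check (7). Since $m\ge1/2$, we have $K^{-2m}\le\min(1/K,\rho)$. There are three possibilities for $\rho$.

- If $\rho=x^{-2m/(2m+1)}$, where $x$ is one of $n$, $T/s$, $(nTB)^{1/2}/p$ and $nB/p$, then $P(K)\ge K/x\ge\rho$.
- If $\rho=(T/p)^{-4m/(4m+1)}$, then $P(K)\ge pK^{1/2}/T\ge\rho$.
- If $\rho=(B/s)^{-2m}$, then $B\le sK/8$.

In each case Theorem 2 applies, and the risk is at least a constant times $L^{-3}\min(1,s\rho)$. ∎
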